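\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\1{\mathbf{1}}
\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\KK{\mathbb{K}}
\newcommand\Pb{\mathbf{P}}
\newcommand\Ex{\mathbf{E}}
\newcommand\dd{\mathrm{d}}
\newcommand\Dd{\mathcal{D}}

\title{On the Convergence of the Likelihood Ratio in a Poissonian
  Change-Point Model: an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poisson observations are considered whose intensity has a jump of unknown
location, the size of the jump depending on the number of observations.
Dachian and Yang showed that the normalized likelihood ratio converges weakly
in the Skorohod space $\Dd_0(\RR)$, uniformly on compact sets of parameters.
The limit is of log Wiener type if the jump size vanishes asymptotically, and
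of log Poisson type otherwise.  A short proof of the whole theorem is given,
which uses neither a tightness criterion nor a functional limit theorem.
Doob's inequality bounds the relevant suprema in terms of finitely many values
of the likelihood ratio.  These bounds pass to the limit, so they have to be
estimated for the limit process only.
\end{abstract}

\section{Introduction}

In the method of Ibragimov and Khasminskii~\cite{IH}, the asymptotics of
estimators and tests are read off from the weak limit of the normalized
likelihood ratio.  For a Poisson intensity with a jump of fixed size, this
limit is a log Poisson process (see~\cite{Kut84,Kut98}).  Dachian~\cite{Da}
found that this process, suitably rescaled, approaches a log Wiener process
when its jumps become small.  Dachian and Yang~\cite{DY} then let the jump
size $r_n$ depend on the number $n$ of observations.  Their main
result~\cite[Theorem~1]{DY} gives a log Poisson limit if $r_n\to r\ne0$, and a
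log Wiener limit if $r_n\to r=0$ and $nr_n^2\to+\infty$.

The proof in~\cite{DY} verifies Skorohod's criterion of weak convergence.  For
$r\ne0$, it relies on the tightness argument of~\cite[Chapter~5]{IH}
and~\cite{Kut84}.  This requires an exponential bound on Hellinger integrals,
a bound on the absolutely continuous part of the trajectories, and bounds on
the probabilities of one and of two jumps in a short interval.  For $r=0$, as
in~\cite{Da}, it combines a functional limit theorem for processes with
independent increments~\cite[Theorem~6.5.5]{GS} with an estimate of the
increments and an exponential estimate of the tails, both uniform in~$n$.  It
is pointed out in~\cite{DY} that on bounded intervals the general theory
of~\cite{JS} could be applied instead.  More recently, Amiri and
Dachian~\cite{AD} showed how the estimates on close jumps can be avoided in
change-point models by passing to the weaker topology $M_1$.  Their method
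still involves a modulus of continuity and exponential bounds.

Here we prove the theorem of~\cite{DY}, in both cases and in the original
topology, without these criteria and estimates.  The likelihood ratio is a
positive martingale on each side of the origin.  Its tails beyond $\pm D$ are
therefore controlled by a \emph{bounded continuous} function of its two values
at $\pm D$, and they are small simply because the limit process vanishes at
infinity.  On $[-D,D]$, the case $r\ne0$ is an application of dominated
convergence.  In the case $r=0$ we replace the trajectories by step functions,
and the error is given by one fourth moment of a lognormal variable.  The only
estimate of the Skorohod distance that we need is that it does not exceed the
uniform one.

The separate ingredients are known.  A martingale maximal inequality is
already applied to the tails in~\cite[Lemma~7]{DY}, there in combination with
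the Hellinger bound, and the factorization of the process at the point $D$
appears in~\cite{Da}.  Our Lemma~\ref{Lmom} is the characteristic function
computation of~\cite[Lemma~2]{DY}, carried out for a single increment and a
complex exponent.  The idea that for martingales the finite-dimensional
distributions can govern the convergence of trajectories is found in
Loynes~\cite{Lo} and Aldous~\cite{Al}, whose theorems we do not use.  Proving
weak convergence by approximation is classical (see~\cite[Theorem~3.2]{Bi}),
and so is the use of fourth moments on a grid in proofs of Donsker's theorem.
Our contribution is to arrange these ingredients so that $n$ tends to infinity
before any bound has to be evaluated.

Section~\ref{Smodel} recalls the model.  Section~\ref{Sconv} states the theorem
and deduces it from three short lemmas, which are proved in
Section~\ref{Sproofs}.

\section{Model of observations}
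\label{Smodel}

The data are $n$ independent Poisson processes on $[0,\tau]$ with a common
intensity function $\lambda^{(n)}_\vartheta$.  The parameter $\vartheta$ lies
in $\Theta=(\alpha,\beta)$, where $0\le\alpha<\beta\le\tau$, and
$\Ex^{(n)}_\vartheta$ is the corresponding expectation.  The assumptions are
those of~\cite{DY}.

\medskip\noindent\textbf{(C1)}
$\lambda^{(n)}_\vartheta(t)=\psi_n(t)+r_n\1_{\{t>\vartheta\}}$, with $\psi_n$
continuous on $[0,\tau]$.

\medskip\noindent\textbf{(C2)}
$\psi_n\to\psi$ uniformly on $[0,\tau]$, and $\psi>0$.

\medskip\noindent\textbf{(C3)}
$r_n\to r\in\RR$.  If $r=0$, then also $nr_n^2\to+\infty$.

\medskip\noindent\textbf{(C4)}
There are constants $\ell,L>0$ with $\ell\le\lambda^{(n)}_\vartheta(t)\le L$
for all $n$, $\vartheta$ and $t$.

\medskip
In particular, $\psi$ is continuous, and both $\psi(\vartheta)$ and
$\psi(\vartheta)+r$ belong to $[\ell,L]$ for $\vartheta\in\Theta$.

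\section{Convergence of the normalized likelihood ratio}
\label{Sconv}

Let $\Dd_0(\RR)$ be the space of c\`adl\`ag functions on $\RR$ tending to $0$
at $\pm\infty$.  Writing $\|\cdot\|$ for the supremum norm, we equip it with
the Skorohod distance
\[
d(f,g)=\inf_\kappa\bigl(\|f-g\circ\kappa\|+\|\kappa-\mathrm{id}\|\bigr)
\le\|f-g\|,
\]
where $\kappa$ runs over the increasing homeomorphisms of $\RR$.

Let $\varphi_n=1/n$ if $r\ne0$, and $\varphi_n=1/(nr_n^2)$ if $r=0$, so that
$\varphi_n\to0$.  For $u$ in the interval
$U_n=\{u:\vartheta+u\varphi_n\in\Theta\}$, the normalized likelihood ratio is
\begin{equation}
\label{LR}
Z_{n,\vartheta}(u)=\exp\Bigl\{-n\int_0^\tau
\bigl(\lambda^{(n)}_{\vartheta+u\varphi_n}(t)
-\lambda^{(n)}_\vartheta(t)\bigr)\,\dd t\Bigr\}\,
\prod_i\frac{\lambda^{(n)}_{\vartheta+u\varphi_n}(t_i)}
{\lambda^{(n)}_\vartheta(t_i)}\,,
\end{equation}
where the $t_i$ are the events of all the $n$ processes.  It is extended to a
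random element of $\Dd_0(\RR)$ in the usual way, by zero or by letting it
decrease to zero.  All we require is that, beyond each endpoint of $U_n$, the
extension stay between $0$ and the limit of $Z_{n,\vartheta}$ at this
endpoint.

\paragraph{Limit process for $r\ne0$.}
Let $\Pi$ be a Poisson point process on $\RR$ of intensity
$\psi(\vartheta)+r\1_{\{x>0\}}$.  We put
\[
\ln Z_\vartheta(u)=
\begin{cases}
ru+\#\bigl(\Pi\cap(0,u]\bigr)\,
  \ln\frac{\psi(\vartheta)}{\psi(\vartheta)+r}\,,&u\ge0,\\[4pt]
ru+\#\bigl(\Pi\cap(u,0]\bigr)\,
  \ln\frac{\psi(\vartheta)+r}{\psi(\vartheta)}\,,&u<0.
\end{cases}
\]

\paragraph{Limit process for $r=0$.}
Let $W$ be a two-sided standard Wiener process.  We put
\[
\ln Z_\vartheta(u)=\frac{W(u)}{\sqrt{\psi(\vartheta)}}
-\frac{|u|}{2\psi(\vartheta)}\,,\qquad u\in\RR.
\]

In both cases $|u|^{-1}\ln Z_\vartheta(u)$ has almost surely strictly negative
limits at $\pm\infty$, by the strong law of large numbers (and, for $r\ne0$,
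the inequality $\ln y<y-1$ for $y\ne1$).  Hence $Z_\vartheta\in\Dd_0(\RR)$
almost surely.

\begin{theorem}[Dachian and Yang]
\label{T}
Under \emph{\textbf{C1}--\textbf{C4}}, for every compact $\KK\subset\Theta$
and every bounded continuous function $F$ on $\Dd_0(\RR)$,
\[
\lim_{n\to+\infty}\ \sup_{\vartheta\in\KK}\,
\bigl|\Ex^{(n)}_\vartheta F(Z_{n,\vartheta})-\Ex F(Z_\vartheta)\bigr|=0.
\]
\end{theorem}

The uniformity is handled by a standard fact of analysis.

\begin{lemma}
\label{Lunif}
Let $g_n$ and $g$ be real functions on a compact $\KK\subset\RR$ such that
$g_n(\vartheta_n)\to g(\vartheta)$ whenever $\vartheta_n\to\vartheta$ in
$\KK$.  Then $g_n\to g$ uniformly on $\KK$.
\end{lemma}

From now on we therefore fix a sequence $\vartheta_n\to\vartheta$ in $\KK$.
We write $Z_n=Z_{n,\vartheta_n}$ (the true value of the parameter being
$\vartheta_n$), $Z=Z_\vartheta$ and $a=\psi(\vartheta)$, and we have to show
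that $Z_n$ converges weakly to $Z$.  Any bounded interval lies in $U_n$ for
large $n$.

Pool the events of the $n$ processes and change the variable by
$t=\vartheta_n+x\varphi_n$.  This gives a Poisson point process $\Pi_n$ on
$U_n$ of intensity $\mu_n=n\varphi_n\lambda_n$, where
\begin{equation}
\label{lam}
\lambda_n(x)=\psi_n(\vartheta_n+x\varphi_n)+r_n\1_{\{x>0\}}
\longrightarrow a+r\1_{\{x>0\}}
\end{equation}
uniformly on bounded sets.  Put $\delta_n(x)=-r_n/\lambda_n(x)$ for $x>0$, and
$\delta_n(x)=r_n/\lambda_n(x)$ for $x\le0$.  With $I_u=(0,u]$ for $u\ge0$ and
$I_u=(u,0]$ for $u<0$, formula~\eqref{LR} becomes
\begin{equation}
\label{prod}
Z_n(u)=\exp\Bigl\{-\int_{I_u}\delta_n\mu_n\,\dd x\Bigr\}
\prod_{x\in\Pi_n\cap I_u}\bigl(1+\delta_n(x)\bigr),\qquad u\in U_n,
\end{equation}
where $\ell/L\le1+\delta_n\le L/\ell$.  By~\eqref{lam}, uniformly on bounded
sets,
\begin{align}
\mu_n&\to\mu,&\delta_n&\to\delta&&\text{if }r\ne0,\label{conv1}\\
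\delta_n^2\mu_n=1/\lambda_n&\to1/a,&\delta_n&\to0&&\text{if }r=0.\label{conv0}
\end{align}
Here $\mu$ is the intensity of $\Pi$, and $\delta(x)$ equals $-r/(a+r)$ for
$x>0$ and $r/a$ for $x\le0$.  Thus, for $r\ne0$, the limit process $Z$ is
given by~\eqref{prod} with the index $n$ removed.

\begin{lemma}
\label{Lmom}
For any $u_1,\dots,u_m\in\RR$, the vector $\bigl(Z_n(u_j)\bigr)_{j\le m}$
converges in law to $\bigl(Z(u_j)\bigr)_{j\le m}$, and all its mixed moments
converge to those of the limit.
\end{lemma}

We approximate a function $f\in\Dd_0(\RR)$ in two stages.  For $D>0$, let
$T_Df=f\,\1_{[-D,D)}$.  For an integer $k\ge1$ and $h=D/k$, let $T_{D,k}f$ be
the step function equal to $f(jh)$ on $[jh,(j+1)h)$ and to $f(-jh)$ on
$[-(j+1)h,-jh)$ for $j=0,\dots,k-1$, and equal to zero outside $[-D,D)$.

\begin{lemma}
\label{Lmax}
Let $Y=Z$, or let $Y=Z_n$ with $[-D,D]\subset U_n$.  For every
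$\varepsilon>0$,
\begin{align*}
\Pb\bigl(\|Y-T_DY\|>\varepsilon\bigr)&\le
A_D(Y):=\sum_\pm\Ex\min\bigl\{1,\,Y(\pm D)/\varepsilon\bigr\},\\
\Pb\bigl(\|T_DY-T_{D,k}Y\|>\varepsilon\bigr)&\le
B_{D,k}(Y):=\varepsilon^{-4}\sum_\pm\sum_{j=0}^{k-1}
\Ex\bigl(Y(\pm(j+1)h)-Y(\pm jh)\bigr)^4.
\end{align*}
\end{lemma}

By Lemma~\ref{Lmom}, both bounds pass to the limit: for fixed $\varepsilon$,
$D$ and $k$,
\begin{equation}
\label{AB}
A_D(Z_n)\to A_D(Z)\qquad\text{and}\qquad B_{D,k}(Z_n)\to B_{D,k}(Z).
\end{equation}

\paragraph{Reduction to a bounded interval.}
Weak convergence in a metric space can be tested on bounded Lipschitz
functions (see the proof of the portmanteau theorem
in~\cite[Section~2]{Bi}).  So it suffices to show that
$\Ex F(Z_n)\to\Ex F(Z)$ when $0\le F\le1$ and $|F(f)-F(g)|\le d(f,g)$.  For
such $F$, and any two processes $Y$ and $Y'$ defined on the same probability
space,
\begin{equation}
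\label{lip}
\bigl|\Ex F(Y)-\Ex F(Y')\bigr|\le
\varepsilon+\Pb\bigl(\|Y-Y'\|>\varepsilon\bigr).
\end{equation}
Put
\[
\Delta_D=\limsup_{n\to+\infty}\bigl|\Ex F(T_DZ_n)-\Ex F(T_DZ)\bigr|.
\]
Lemma~\ref{Lmax}, \eqref{AB} and~\eqref{lip} give
\[
\limsup_{n\to+\infty}\bigl|\Ex F(Z_n)-\Ex F(Z)\bigr|\le
\Delta_D+2\varepsilon+2A_D(Z).
\]
Since $Z$ vanishes at infinity, $A_D(Z)\to0$ as $D\to+\infty$ by dominated
convergence.  As $\varepsilon$ is arbitrary, it remains to prove that
$\Delta_D=0$ for every $D>0$.

\paragraph{End of the proof of Theorem~\ref{T} for $r\ne0$.}
Let $J=[-D,D]$.  For $\mathbf x=(x_1,\dots,x_m)\in J^m$, denote by
$z_{n,\mathbf x}$ the trajectory of $T_DZ_n$ given by~\eqref{prod} when the
points of $\Pi_n$ in $J$ are $x_1,\dots,x_m$.  The number of these points is
Poisson with mean $\int_J\mu_n$ and, given this number, they are independent
with density proportional to $\mu_n$.  Hence
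\[
\Ex F(T_DZ_n)=e^{-\int_J\mu_n}\sum_{m=0}^{\infty}\frac1{m!}
\int_{J^m}F(z_{n,\mathbf x})\,\mu_n(x_1)\cdots\mu_n(x_m)\,\dd\mathbf x,
\]
and the same formula holds with the index $n$ removed.  For fixed $\mathbf x$,
the functions $z_{n,\mathbf x}$ and $z_{\mathbf x}$ are built on the same
finite set of points, so $\|z_{n,\mathbf x}-z_{\mathbf x}\|\to0$
by~\eqref{conv1}.  Thus the integrands converge pointwise.  They are bounded
by $L^m$, and $\sum_m(2DL)^m/m!<+\infty$.  Dominated convergence yields
$\Delta_D=0$.\qed

\paragraph{End of the proof of Theorem~\ref{T} for $r=0$.}
The quantity $F(T_{D,k}f)$ is a bounded continuous function of finitely many
values of $f$.  So $\Ex F(T_{D,k}Z_n)\to\Ex F(T_{D,k}Z)$ by Lemma~\ref{Lmom}.
Using Lemma~\ref{Lmax}, \eqref{AB} and~\eqref{lip} once more, we get
\[
\Delta_D\le2\varepsilon+2B_{D,k}(Z).
\]
The process $\ln Z$ has independent Gaussian increments, and
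$\Ex Z(u)^s=e^{s(s-1)|u|/(2a)}$.  Hence each of the $2k$ expectations in
$B_{D,k}(Z)$ equals
\[
\Ex Z(jh)^4\;\Ex\bigl(Z(h)-1\bigr)^4
=e^{6jh/a}\,\bigl(e^{6h/a}-4e^{3h/a}+6e^{h/a}-3\bigr).
\]
The first factor is at most $e^{6D/a}$.  The second vanishes at $h=0$ together
with its derivative, so it is $O(h^2)=O(k^{-2})$.  Therefore
$B_{D,k}(Z)=O(1/k)$.  Letting $k\to+\infty$ and then $\varepsilon\to0$, we
obtain $\Delta_D=0$.\qed

\section{Proofs of the lemmas}
\label{Sproofs}

\begin{proof}[Proof of Lemma~\ref{Lunif}]
Let $\vartheta_k\to\vartheta$ in $\KK$.  For any $n_1<n_2<\cdots$ we have
$g_{n_k}(\vartheta_k)\to g(\vartheta)$, as one sees by assigning the value
$\vartheta$ to the missing indices.  Since $g_n\to g$ pointwise, we may in
particular choose the $n_k$ so that
$|g_{n_k}(\vartheta_k)-g(\vartheta_k)|<1/k$, which shows that
$g(\vartheta_k)\to g(\vartheta)$.  Consequently,
$g_{n_k}(\vartheta_k)-g(\vartheta_k)\to0$ for every increasing sequence $n_k$
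and every convergent sequence $\vartheta_k$.  By compactness, this is uniform
convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lmom}]
Let $0\le u\le v$ or $v\le u\le0$, let $I=I_v\setminus I_u$, and let
$s\in\CC$.  For a bounded measurable complex function $g$, conditioning on the
number of points gives the usual formula
$\Ex\prod_{x\in\Pi_n\cap I}g(x)=\exp\int_I(g-1)\mu_n\,\dd x$.  Taking
$g=(1+\delta_n)^s$, we get from~\eqref{prod}
\begin{equation}
\label{mellin}
\Ex\Bigl(\frac{Z_n(v)}{Z_n(u)}\Bigr)^{s}=
\exp\int_I\bigl[(1+\delta_n)^s-1-s\delta_n\bigr]\,\mu_n\,\dd x.
\end{equation}
The right-hand side tends to $\Ex\bigl(Z(v)/Z(u)\bigr)^s$.  For $r\ne0$ this
follows from~\eqref{conv1}, because~\eqref{mellin} also holds with the index
$n$ removed.  For $r=0$ the bracket equals
$\frac12s(s-1)\delta_n^2+O(|\delta_n|^3)$, so by~\eqref{conv0} the limit is
$e^{s(s-1)|v-u|/(2a)}$, as required.

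The points $0,u_1,\dots,u_m$ cut their convex hull into disjoint intervals of
the above form.  For $Y=Z_n$, as well as for $Y=Z$, the ratios $Y(v)/Y(u)$
attached to these intervals are independent.  Since $Y(0)=1$, any product
$\prod_jY(u_j)^{s_j}$ is a product of powers of these ratios.  Hence
\[
\Ex\prod_{j=1}^mZ_n(u_j)^{s_j}\longrightarrow\Ex\prod_{j=1}^mZ(u_j)^{s_j}
\qquad\text{for all }s_1,\dots,s_m\in\CC.
\]
Nonnegative integer exponents give the convergence of the mixed moments.
Imaginary exponents give that of the characteristic functions of
$\bigl(\ln Z_n(u_j)\bigr)_{j\le m}$, and so the convergence in law.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lmax}]
We use Doob's inequality (see~\cite[Chapter~II, \S1]{RY}): a nonnegative
submartingale $M$ indexed by an interval satisfies
\[
\Pb\Bigl(\sup_tM(t)>c\Bigr)\le c^{-1}\sup_t\Ex M(t),\qquad c>0.
\]
It holds for left-continuous as well as for right-continuous trajectories,
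since in both cases the supremum can be taken over a countable set.

The ratios $Y(v)/Y(u)$ considered in the previous proof have mean one (take
$s=1$), and ratios attached to disjoint intervals are independent.  So, for
each sign, $t\mapsto Y(\pm t)$, $t\ge0$, is a positive martingale.  When
$Y=Z_n$ we restrict it to $\pm t\in U_n$.  This is enough, because the
extension outside $U_n$ does not increase $\sup_{t\ge D}Y(\pm t)$.

The process $Y(\pm t)/Y(\pm D)$, $t\ge D$, is a positive martingale of mean
one, independent of $Y(\pm D)$.  Doob's inequality with
$c=\varepsilon/Y(\pm D)$ gives
\[
\Pb\Bigl(\sup_{t\ge D}Y(\pm t)>\varepsilon\Bigm|Y(\pm D)\Bigr)\le
\min\bigl\{1,\,Y(\pm D)/\varepsilon\bigr\}.
\]
Taking expectations and adding over the two signs proves the first inequality.

If $\|T_DY-T_{D,k}Y\|>\varepsilon$, then at least one of the $2k$ nonnegative
submartingales
\[
\bigl(Y(\pm t)-Y(\pm jh)\bigr)^4,\qquad jh\le t\le(j+1)h,
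\]
exceeds $\varepsilon^4$.  The expectation of each of them is largest at
$t=(j+1)h$.  Applying Doob's inequality to each and adding proves the second
inequality.
\end{proof}

\end{document}
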